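# Ackermannian complexity of ω-subdivisions on products of simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of concave functions, each depending on its own block of variables, is minimized over a polytope or a bounded mixed-integer linear set. The method is branch-and-bound on products of simplices, with ω-subdivisions only. A block is eligible for subdivision when its error exceeds an equal share of the accuracy $\varepsilon$. We prove that the algorithm stops for every $\varepsilon>0$. For rational quadratic data and vertex solutions of the subproblems, the number of iterations is at most Ackermannian in the input size. We then show that it can be Ackermannian, with $\varepsilon=1/2$ and blocks of at most three variables. This happens over polytopes if all eligible blocks are subdivided at once, and over mixed-integer sets under every rule for choosing among them. In these cases the algorithm is finite, but no primitive recursive function bounds its running time.

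**Key words.** concave optimization – ω-subdivisions – mixed-integer programming – Ackermann function

## 1. Introduction

Let $x=(x_0,x_1,\dots,x_r)$ be a vector of variables divided into groups, where $x_0$ may be absent. We study the problem

$$\min_{x\in X} f(x),\qquad f(x)=c^Tx_0+\sum_{b=1}^r f_b(x_b). \tag{1}$$

The groups $x_1,\dots,x_r$ are called *blocks*. Each $f_b$ is a real-valued concave function on a full-dimensional simplex $S_b^0$. Continuity is not required, so fixed charges are allowed. The set $X\ne\emptyset$ is a union of finitely many polytopes $X^j$, and $x_b\in S_b^0$ for all $x\in X$. Polytopes and bounded mixed-integer linear sets are the main examples.

Since the work of Tuy [16], a basic idea in concave minimization has been to subdivide a region at the solution $\omega$ of its relaxation. The regions need not shrink to points, and for a long time it was not known whether such algorithms stop. Locatelli [12] proved that the conical algorithm does, for each $\varepsilon>0$. His proof is by contradiction and gives no bound on the number of iterations.

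We ask how far his argument reaches, and how large the finite numbers it produces can be. It extends to the whole of problem (1), and there the numbers can outgrow every primitive recursive function, even for concave quadratic programs.

Sect. 2 describes the algorithm and the earlier work. Sect. 3 states the results and explains how they fit together. The proofs are in the appendix.

## 2. Description of the algorithm

A *cell* $C$ is given by simplices $S_b\subseteq S_b^0$ and consists of the points with $x_b\in S_b$ for $b=1,\dots,r$. Let $\ell_{S_b}$ be the affine function that agrees with $f_b$ at the vertices of $S_b$, and put $\ell_C(x)=c^Tx_0+\sum_b\ell_{S_b}(x_b)$. Concavity gives $\ell_C\le f$ on $C$. Fix $\varepsilon>0$ and let $\eta=\varepsilon/r$.

The algorithm works in exact arithmetic. It keeps a list of cells, which initially contains the cell $C_0$ given by the simplices $S_b^0$.

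1. For each new cell $C$ compute $\beta(C)=\min\{\ell_C(x):x\in X\cap C\}$ and a minimizer $\omega(C)$. Discard $C$ if $X\cap C=\emptyset$.
2. Let $\tau$ be the least value of $f$ at the feasible points known so far. These include all the points $\omega(C)$ and may include others.
3. Delete the cells with $\beta(C)\ge\tau-\varepsilon$. If none remains, stop: the best known point is $\varepsilon$-optimal.
4. Select any remaining cell $C$, and let $\omega=\omega(C)$. Block $b$ is *eligible* if its *gap* $f_b(\omega_b)-\ell_{S_b}(\omega_b)$ exceeds $\eta$. Choose a nonempty set of eligible blocks.
5. In each chosen block, replace by $\omega_b$ one vertex of $S_b$ on which $\omega_b$ has positive barycentric weight. Replace $C$ by all the cells obtainable in this way, and return to Step 1.

An eligible block exists in Step 4, because the gaps add up to $f(\omega)-\beta(C)>\varepsilon$. Two natural choices are the *largest gap rule*, which takes one block with largest gap, and the *full rule*, which takes all eligible blocks.

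Over a polytope, the two extreme block structures are classical. One-dimensional blocks give the rectangular method of Falk and Soland [3]. A single block gives the simplicial algorithm of Horst [5] with ω-subdivisions, whose convergence was proved by Locatelli and Raber [13]. For cones, Jaumard and Meyer [6, 7] obtained convergence independently of [12], using hyperplanes that support the whole polytope. Kuno and Buckland [8] and Kuno and Ishihama [9, 10] gave further proofs and related subdivision rules.

Products of triangles and rectangles were used by Linderoth [11]. Burlacu, Geißler and Schewe [2] refine a separate triangulation for each nonlinear term of a mixed-integer program, using refinements that shrink the simplices. We know of no earlier finiteness theorem for pure ω-subdivision in the generality of (1), and of no non-elementary lower bound for a method of this family with positive accuracy.

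## 3. The main ideas of the proofs

Number the vertices of each simplex, and let a new vertex inherit the number of the vertex it replaces. A cell then has $N=\sum_{b=1}^r(\dim x_b+1)$ *positions*.

Consider a stretch of a branch along which only the positions in a set $R$ change. Each new vertex raises the interpolant at that vertex by more than $\eta$. The solutions must therefore put little weight on $R$, so the changing vertices approach the face spanned by the others. Once they are close enough, an exact penalty argument shows that they cannot be used at all. This scheme is due to Locatelli [12]. Our version of its last step needs neither convexity of $X$ nor a single block.

**Theorem 1.** *For every instance of (1) and every $\varepsilon>0$, the algorithm stops after finitely many iterations, whatever choices are made in Steps 1, 2 and 4.*

The proof is in Appendix A. To count the iterations, write $A^{(k)}$ for the $k$-fold iterate of $A$ and define

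$$A_1(x)=2x,\qquad A_{j+1}(x)=A_j^{(x)}(1).$$

Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. The Ackermann function $A_x(x)$ eventually exceeds every primitive recursive function.

Call an instance *rational quadratic* if all data, including $\varepsilon$ and the initial simplices, are rational, each $f_b$ is quadratic, and $X$ consists of the points of a polytope at which specified coordinates of $x_0$ are integers. The polytopes $X^j$ are obtained by fixing those coordinates. Let $L$ be the binary size of the instance.

**Theorem 2.** *Let the instance be rational quadratic, and let each $\omega(C)$ be a vertex of some $X^j\cap C$.*

*(a) If $L$ exceeds an absolute constant, the algorithm makes at most $A_{2N+2}(L)$ subdivisions.*

*(b) If $r=1$, $x_0$ is absent and $X$ is a polytope, it makes at most $2^{2^{\mathrm{poly}(L)}}$ subdivisions.*

The proof is in Appendix B. In case (b) every new vertex is feasible, so the penalty constant can be bounded from the input. With several blocks, a vertex of a cell combines components found at different iterations and may be infeasible. The penalty constant then depends on numbers that the algorithm has itself produced. Our main result shows that this feedback can be exploited.

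**Theorem 3.** *For each $d\ge1$ there is a rational quadratic instance of size polynomial in $d$ in which $X$ is a polytope, there are $O(d^2)$ blocks of dimension two or three, and*

$$c=0,\qquad f_b(x_b)=1-\|x_b\|^2,\qquad \varepsilon=1/2,$$

*such that the algorithm with the full rule makes at least $A_d(3)$ subdivisions along one branch. Each of these subdivisions is at the unique solution of its subproblem. The conclusion holds for every order of selecting cells, even if an optimal point is known from the start.*

The proof is in Appendix C. A thin tetrahedron can store a number as the ratio of two coordinates of a vertex. A linear subproblem can multiply and divide such ratios, and a subdivision stores the result in another tetrahedron. In this way the algorithm is made to execute $d$ nested loops, each restarted with a length that reflects the work already done.

The difficulty is that the cells are nested, so every later solution is already feasible at the beginning. Dual solutions show that the intended solutions become optimal in the intended order.

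If disjunctions are allowed, the rule in Step 4 no longer matters.

**Theorem 4.** *There are instances with the properties of Theorem 3, except that $X$ is a union of polynomially many polytopes, for which exactly one block is eligible at each step of the long branch. The bound $A_d(3)$ then holds under every rule in Step 4.*

The proof is in Appendix D. Such a union has a mixed-binary description of polynomial size [1].

For $x\ge3$ we have $A_{j+1}(x)=A_j(A_{j+1}(x-1))\ge A_j(x+1)$. Hence $A_{2d}(3)\ge A_d(d)$, and we obtain the following.

**Corollary 1.** *Under any rule in Step 4, the number of iterations on rational quadratic instances has no primitive recursive bound in $L$. Under the full rule this remains true when $X$ is required to be a polytope.*

Parsons [14] proved that the provably total recursive functions of $I\Sigma_1$, arithmetic with induction restricted to $\Sigma_1$ formulas, are primitive recursive. So, for any primitive recursive implementation of the steps, termination on all rational quadratic instances is true but unprovable in $I\Sigma_1$.

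The lower bounds need many blocks, and the division into blocks is part of the input. They do not apply to the conical algorithm or to a single simplex. Whether the largest gap rule has a primitive recursive bound over polytopes remains open.

## Appendix

A *branch* is a sequence of cells $C_0,C_1,\dots$ in which step $k$ passes from $C_k$ to one of its children. We write $\ell_k,\beta_k,\omega_k$ for the objects associated with $C_k$.

## Appendix A. Proof of Theorem 1

A real-valued concave function on a simplex is bounded, so $\Delta=\sup_Xf-\beta_0$ is finite. We may assume that $C_0$ is subdivided, and then $\Delta>\eta$. Along a branch, the bounds of the feasible cells are nondecreasing and lie in $[\beta_0,\beta_0+\Delta]$.

Fix a nonempty set $R$ of positions. For $x\in C_k$, let $m_k(x)$ be the sum, over all blocks, of the barycentric weights of $x$ on the positions in $R$. A *round* is an interval of steps in which the set of replaced positions is exactly $R$. The first lemma is an additive form of Theorem 1 in [12].

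**Lemma 1.** *If the steps $h,\dots,k-1$ form a round, then $\ell_k\ge\ell_h+\eta\, m_k$ on $C_k$.*

*Proof.* It suffices to compare the interpolants of each block at the vertices of its simplex in $C_k$. They agree at positions outside $R$. A vertex at a position in $R$ was created at step $h$ or later, with gap greater than $\eta$. By concavity, the interpolant at that step was at least the one at step $h$. So at this vertex $f_b$ exceeds the interpolant of step $h$ by more than $\eta$. □

**Lemma 2.** *Suppose that $J\ge2$ consecutive rounds begin at step $k_0$. Let $M\ge\eta$ be such that, for every step $k$ of these rounds,*

$$\ell_{k_0}(x)+Mm_{k_0}(x)\ge\beta_k\qquad\text{for all }x\in X\cap C_{k_0}. \tag{2}$$

*Then $J\le2+4\Delta/\eta+\log_2(M/\eta)$.*

*Proof.* Let round $j$ consist of the steps $k_{j-1}\le k<k_j$. Call a round $j\in\{2,\dots,J-1\}$ *heavy* if $m_k(\omega_k)>1/2$ for one of its steps. Lemma 1 then gives

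$$\beta_{k_j}\ge\beta_k\ge\beta_{k_{j-2}}+\eta/2.$$

The differences $\beta_{k_j}-\beta_{k_{j-2}}$ add up to at most $2\Delta$, so at most $4\Delta/\eta$ rounds are heavy.

Express each vertex of $C_k$ at a position in $R$ in the barycentric coordinates of its block in $C_{k_0}$. Let $d_k\le1$ be the largest total weight on $R$ that occurs. Then $m_{k_0}\le d_km_k$ on $C_k$. A vertex created at step $k$ has total weight at most $d_k\min\{1,m_k(\omega_k)\}$. Thus $d_k$ is nonincreasing, and it is at least halved by each of the rounds $2,\dots,J-1$ that is not heavy. For $k=k_{J-1}$ this gives

$$d_k\le2^{-(J-2-4\Delta/\eta)}.$$

For the same $k$, Lemma 1 and (2) give

$$\ell_{k_0}(\omega_k)+\eta\, m_k(\omega_k)\le\beta_k\le\ell_{k_0}(\omega_k)+Md_km_k(\omega_k).$$

Step $k$ replaces a position in $R$, so $m_k(\omega_k)>0$. Hence $d_k\ge\eta/M$, and the result follows. □

**Lemma 3.** *Let $\delta$ be the minimum of $1$ and the positive values of $m_{k_0}$ at the vertices of the polytopes $X^j\cap C_{k_0}$. Then (2) holds with $M=\Delta/\delta$.*

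*Proof.* The left side of (2) is affine, so it is enough to consider such a vertex $x$. If $m_{k_0}(x)=0$, then $x$ lies in the face spanned by the unchanged positions. Hence $x\in C_k$ and $\ell_{k_0}(x)=\ell_k(x)\ge\beta_k$. Otherwise the left side is at least $\beta_0+\Delta\ge\beta_k$. □

If the algorithm did not stop, König's lemma would give an infinite branch. Let $R$ be the set of positions replaced infinitely often. From some step $k_0$ on, the branch splits into infinitely many rounds. This contradicts Lemmas 2 and 3. □

## Appendix B. Proof of Theorem 2

(a) By Cramer's rule, each step multiplies the binary size of the current cell by at most a polynomial in $L$. So at step $k$ we have $\log_2(1/\delta)\le L^{O(k+1)}$. Also $\Delta/\eta\le2^{\mathrm{poly}(L)}$.

Renumber the steps starting from $L$. By Lemmas 2 and 3 there is an absolute constant $a$ such that, for any $R$, fewer than $g(x)=2^{x^a}$ consecutive rounds can begin at step $x$. We now use a recursion familiar from termination analysis (see [15]):

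$$H_1(x)=x+1,\qquad H_{p+1}(x)=H_p^{(g(x))}(x).$$

If the steps $x,\dots,H_p(x)-1$ all exist, they replace at least $p$ distinct positions. This is clear for $p=1$. The interval for $p+1$ consists of $g(x)$ intervals, each replacing at least $p$ positions. If only $p$ positions were replaced altogether, these intervals would be $g(x)$ rounds, which is impossible. Hence every branch has fewer than $H_{N+1}(L)$ steps.

For large $x$ we have $x+g(x)\le A_3(x-1)$, and therefore

$$A_j^{(g(x))}(x)\le A_{j+1}(x+g(x))\le A_{j+2}(x).$$

It follows that $H_{N+1}(L)\le A_{2N+1}(L)$. A cell has at most $2^N$ children, and $N\le L$. So the number of subdivisions is at most $2^{NA_{2N+1}(L)}\le A_{2N+2}(L)$.

(b) Write $X=\{x:Ex\le e\}$. Given consecutive rounds, discard the first and let $k_0$ begin the second. The vertices $v_j$ of $C_{k_0}$ with $j\in R$ are then feasible. Let $I$ be the set of positions still occupied by initial vertices. All other vertices are feasible too.

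Let $x\in X\cap C_{k_0}$ have weights $\lambda$, and put $\mu=m_{k_0}(x)$. The system

$$\sum_{j\in I}\nu_j(Ev_j-e)\le-\sum_{j\notin I\cup R}\lambda_j(Ev_j-e),\qquad\nu\ge0,$$

has the solution $\nu=0$, and $\nu=\lambda_I$ violates it by at most $2^{\mathrm{poly}(L)}\mu$. By Hoffman's theorem [4], the distance to the solution set of a consistent linear system is at most the violation times a constant depending only on the matrix. Here the matrix is formed from input data, so Cramer's rule bounds the constant by $2^{\mathrm{poly}(L)}$. Thus there is a solution with $\|\nu-\lambda_I\|_1\le K\mu$, where $K=2^{\mathrm{poly}(L)}$.

If $(K+1)\mu<1$, replace $\lambda_I$ by $\nu$, replace $\lambda_R$ by zero, and normalize. This gives a feasible point of the unchanged face whose weights are within $2(K+1)\mu$ of $\lambda$ in the 1-norm. Therefore (2) holds at $x$ with $M=\eta+2(K+1)\max_{S_1^0}|f|$. If $(K+1)\mu\ge1$, it holds trivially with the same $M$.

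We can thus replace $g(x)$ in (a) by a constant $g=2^{\mathrm{poly}(L)}$. Every branch then has fewer than $g^N$ steps, which proves (b). □

## Appendix C. Proof of Theorem 3

### C.1. A program with nested loops

Let $G_0=0$, $G_1=1$ and $G_{n+1}=5G_n+G_{n-1}$. For $n\ge1$ we have $5G_n\le G_{n+1}\le6G_n$. The recurrence has integer coefficients in both directions. Let $\Lambda\ge6^7$ be an even absolute constant, to be fixed in C.3.

The program has integer registers $B$, $m$, and $n_j,F_j$ for $1\le j\le d+1$. Put $n_0=24$. Initially

$$n_1=52,\quad n_j=28\ \ (j>1),\quad m=60,\quad F_j=G_{60},\quad B=\Lambda G_{61}.$$

Each *level* $i\in\{1,\dots,d\}$ has two *operations*.

- $U_i$ sets $F_{i+1}\leftarrow\Lambda B$. If $i<d$, it sets $n_{i+1}$ to the member of $\{m,m+4,m+8\}$ congruent to $4(i+1)$ modulo 12. If $i=d$, it sets $n_{d+1}\leftarrow n_d-8$.
- $V_i$ sets $n_i\leftarrow n_i-12$.

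Each operation then sets $m\leftarrow m+12$ and $B\leftarrow\Lambda^2B$. The program is Run(1), where Run($i$) is

> repeat { $U_i$; Run($i+1$) if $i<d$; $V_i$ } until $n_i<n_{i-1}$.

A *label* is one of the $O(d)$ symbols

$$0,\quad\pm F_j,\quad\pm G_{n_j},\quad\pm G_{n_j+1},\quad\pm G_m,\quad\pm G_{m+1}.$$

By induction, before every operation of level $i$,

$$n_{j-1}+4\le n_j\le m-4\quad(1\le j\le i),\qquad |s|\le B/\Lambda\quad\text{for every label }s. \tag{3}$$

Before $V_i$ we also have $n_{i+1}=n_i-8$.

**Lemma 4.** *The program executes at least $A_d(3)$ operations.*

*Proof.* We show that a call of Run($d+1-j$) with $q$ repetitions executes at least $A_j(q)$ operations. This is clear for $j=1$.

Let $j>1$ and $i=d+1-j$. If $k$ operations have been executed within the call when a repetition begins, then $m-n_i\ge4+12k$. The inner call therefore has $(n_{i+1}-n_i+8)/12\ge k+1$ repetitions, and it executes at least $A_{j-1}(k+1)$ operations. After $q$ repetitions the total is at least $A_{j-1}^{(q)}(1)=A_j(q)$. Finally, Run(1) has three repetitions. □

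Each operation is divided into three consecutive *instructions*, $U_i^h$ or $V_i^h$ for $h=0,1,2$. The registers change after the third. The *slot* of an instruction is

$$\sigma(U_i^h)=n_i-h,\qquad\sigma(V_i^h)=n_i-4-h.$$

One step of the branch will execute one instruction.

### C.2. Blocks and constraints

Let $\theta=1/(64r^2)$ and $\kappa=1/(4r)$, where $r$ is the number of blocks constructed below. That number does not depend on $\theta$ or $\kappa$.

Each block has a coordinate $\xi_b$ and one or two further coordinates, called *ports*. Along our branch, its simplex has the vertices $(-1,0)$, $(1,0)$ and $(0,p)$, where $p$ runs through one or two *generators* with entries in $[0,\theta]$. A point of the simplex has port vector $\sum_p\lambda_pp$, with $\lambda\ge0$ and $\sum_p\lambda_p\le1-|\xi_b|$. The interpolant at this point is

$$\sum_p\varphi(p)\lambda_p,\qquad\text{where }\varphi(p)=1-\|p\|^2\in[3/4,1].$$

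There are two kinds of blocks.

- A *meter* has one port $w$ and one generator, its *height*. It has *setting* $u$ if its height lies in $[\theta^u,2\theta^u]$.
- A *gear* $g$ has ports $y_g,z_g$ and generators $P,Q$. It comes with a meter of its own, its *guard*, with port $w_g$. It has *setting* $(u,v)$ if $P=(\theta^u,\theta^v)$, the guard has height $\theta^v$, and
$$Q=(\theta^u/2,0)\ \text{ for a \emph{reducer}},\qquad Q=(0,\theta)\ \text{ for an \emph{amplifier}}.$$

Each of the $6d$ instructions $t$ owns a rooted tree. The nodes other than the root are gears, and every gear belongs to exactly one tree.

The vector $x_0$ consists of variables $\alpha_t\ge0$ with $\sum_t\alpha_t=1$, and an *outflow* $o_g\ge0$ for each gear. The outflow of the root of $t$ is $\theta^{F_1}\alpha_t$; note that $F_1$ is constant.

A node $\nu$ *loads* certain ports $q$ with coefficients $c_{\nu q}$, equal to 1 unless stated otherwise. In particular, every node loads the $y$-ports of its children. The load on $q$ is $D(q)=\sum_\nu c_{\nu q}o_\nu$. Each instruction also *writes* certain blocks. The remaining loads and the written blocks are specified in C.3.

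The polytope $X$ is defined by the conditions on $x_0$ above, by $x_b\in S_b^0$, and by

$$y_g\ge D(y_g),\qquad z_g-o_g\ge D(z_g),\qquad w\ge D(w)\ \text{ for every meter}, \tag{4}$$

$$w_g\ge z_g-o_g, \tag{5}$$

$$\xi_b=(1-\kappa)\Big(1-\sum_{t\text{ writes }b}\alpha_t\Big). \tag{6}$$

A gear with setting $(u,v)$ works *nominally* if it uses only $P$, $y_g$ equals its load, $o_g=z_g$ and $w_g=0$. It then multiplies its inflow by $\theta^{v-u}$. A path in the tree of $t$ *delivers* $e$ if its last outflow is $\theta^e$ when $\alpha_t=1$, all gears of that tree work nominally, and all other outflows are zero.

### C.3. The trees

Let $t$ have level $i$, superscript $h$ and slot $\sigma$. Put

$$(i^*,\sigma^*)=(i,\sigma)\ \text{ if }t=U_i^h,\qquad(i^*,\sigma^*)=(i+1,\ n_{i+1}+4-h)\ \text{ if }t=V_i^h,$$

and $F^*=F_{i^*}$. Whenever $t$ is executed, $\sigma^*=\sigma$. We list the parts of the tree together with their settings, which are expressions in the registers.

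**Supply gears.** A path of reducers of levels $j=1,\dots,i^*-1$ starts at the root. Their settings are

$$(F_j-G_{n_j-7},\ \ F_{j+1}-G_{n_j-7}).$$

The root is called *tap* 1, and the supply gear of level $j$ is tap $j+1$. The nominal outflow of tap $j$ is $\theta^{F_j}$.

**Near gears.** For each $c\in\{1,3,4\}$ and $1\le l\le12$, a path consisting of a reducer and then an amplifier hangs from tap $i$. Their settings are

$$(F_i-G_\sigma,\ \ F_i-G_\sigma+B),\qquad(F_i-3G_\sigma+cG_{\sigma-l}+B,\ \ F_i-3G_\sigma).$$

This path delivers $F_i-cG_{\sigma-l}$, whatever the value of $B$.

**Far gears.** These form paths hanging from tap $i^*$. One is the *discharging path*, a single reducer with setting

$$(F^*-G_{\sigma^*},\ \ F^*-G_{\sigma^*}+B).$$

It delivers $F^*+B$. The others are *chains* of labelled reducers, where label $s$ means the setting

$$(F^*-G_{\sigma^*},\ \ F^*-G_{\sigma^*}+2B+s).$$

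A chain with labels $s_1,\dots,s_K$ delivers $F^*+2KB+s_1+\dots+s_K$.

**Clocks and gates.** The instruction $t$ has a meter called its *clock*, with setting $F_i-4G_\sigma$. Each level $j\le d$ has one meter called its *gate*, with setting $F_j-4G_{n_j-3}$. The index of $G$ in such a setting is the slot of the meter. In the tree of $t$, tap $i$ loads the clock of $t$, and tap $j$ loads gate $j$ for each $j<i$.

Each operation has *target* gears.

- The targets of $U_i$ are the supply gears of level $i$ in all trees and the near gears of $V_i$. They also include the near and far gears of $U_{i+1}$ if $i<d$, and the far gears of $V_d$ if $i=d$.
- The targets of $V_i$ are the near and far gears of $U_i$, together with the far gears of $V_{i-1}$ if $i>1$.

A *new setting* is a setting evaluated at the register values after the operation. To *send* $e$ to a port means that the last gear of a path delivering $e$ loads this port. The instructions send the following exponents.

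- For $h=0$: $F^*+B$ to $z_g$ and $w_g$, for each target reducer $g$.
- For $h=1$: $u$ to $y_g$, and $v$ to $z_g$ and $w_g$, for each target gear $g$ with new setting $(u,v)$.
- For $h=2$: $u$ to $y_g$ with coefficient $1/2$, for each target reducer with new setting $(u,v)$. In addition, $U_i^2$ sends their new settings to the clocks and the gate of level $i+1$ if $i<d$, and $V_i^2$ sends its new setting to gate $i$.
- Every instruction sends $F_i-4G_{\sigma-12}$ to its own clock.

The blocks *written* by $t$ are those to which it sends something. We must check that a fixed set of paths can deliver all these exponents.

First consider exponents of the form $F_i-cG_{\sigma'}$. Apart from the instruction's own clock, the slots are as follows, with $n=n_i$ before the operation.

| Operation | Slots $\sigma$ of its instructions | New slots $\sigma'$ |
|---|---|---|
| $U_i$ | $n,\ n-1,\ n-2$ | $n-4,\dots,n-7$ |
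| $V_i$ | $n-4,\ n-5,\ n-6$ | $n-8,\dots,n-10$ and $n-12,\dots,n-15$ |

Thus $\sigma-\sigma'$ is a constant between 1 and 11, and it is 12 for the instruction's own clock. Near paths are used for all these exponents.

The exponent $F^*+B$ is delivered by the discharging path. The remaining exponents are given by $O(d)$ expressions, however many gears there are. In terms of the registers before the operation, each has the form $F^*+kB+Z$, where $k$ is a positive multiple of $\Lambda$ and $k\le3\Lambda^2$. The remainder $Z$ is a signed sum of boundedly many terms $F_j$, $G_{n_j+l}$ and $G_{m+l}$, with $|l|$ bounded. These bounds are independent of $d$ and $\Lambda$.

By the recurrence, $Z$ is identically a sum of at most $\Lambda_0$ labels, for an absolute constant $\Lambda_0$. Fix $\Lambda\ge2\Lambda_0$. A chain of $k/2$ reducers carrying these labels, padded with the label 0, delivers the exponent. We include one chain for each expression. Each tree then has $O(d)$ gears, so $r=O(d^2)$.

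In the initial cell, the gears of $U_1$ and the clocks and gate of level 1 have their settings at the initial register values. All other gears have setting $(2,2)$, and all other meters have setting 2. A meter with initial setting $u$ has height exactly $\theta^u$. These exponents are bounded by an absolute constant, so the instance has size polynomial in $d$.

### C.4. The intended branch

The *nominal point* of $t$ has $\alpha_t=1$, and all gears in the tree of $t$ work nominally. All other outflows are zero, and every other port equals its load, with one exception. For $h=0$, the port $y_g$ of a target reducer is chosen so that $(y_g,z_g)$ is a multiple of $P$.

In the intended child, the component of the nominal point in each written block replaces a generator. In a meter it replaces the height. In a gear it replaces $P$ if $h\le1$, and $Q$ if $h=2$. After the three instructions of an operation, all targets therefore have their new settings. The new height of the clock of $t$ is $\theta^{F_i-4G_{\sigma-12}}+\theta^{F_i}$, as the definition of a setting permits.

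The *current exponent* of a port is the last exponent sent to it, or its initial one. For the $y$-port of a reducer, only instructions with $h=2$ count.

**Lemma 5.** *Suppose the intended children have been followed so far, and the next instruction is $t$, of level $i$ and slot $\sigma$.*

*(i) The gears of $t$, and the supply gears of levels below $i^*$ in all trees, have the settings of C.3, except that the near gears of $V_i$ may use an earlier value of $B$. None of these gears is written by $t$.*

*(ii) At each level $j\le\min\{i^*,d\}$, the gate and the clocks have the settings of C.3, except that the slot of a clock is lower by 12 if its instruction has been executed since $n_j$ was last assigned.*

*(iii) A port to which a near path of $t$ sends has current exponent less than $F_i-3G_\sigma$.*

*(iv) If a gear of $t$ has setting $(u,v)$, every port that it loads has current exponent less than $v$.*

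*(v) In each written block, the nominal port vector is a nonnegative combination of the generators, with positive weight on the one to be replaced.*

*Proof.* Supply gears of level $j$ were set by the latest $U_j$, and $F_j,F_{j+1},n_j$ have not changed since. The near gears of $V_i$ were set by the latest $U_i$. The near and far gears of $U_i$, and the far gears of $V_i$, were set by the immediately preceding operation or initially. With the list of targets, this gives (i). Statement (ii) follows directly from the exponents sent to clocks and gates.

For (iii), the clock of $t$ has exponent $F_i-4G_\sigma$. Consider another port, about to receive $F_i-cG_{\sigma'}$. If it was last set with the present value of $F_i$, its exponent is $F_i-cG_{\sigma'+12}$, and $\sigma'+12>\sigma$. Otherwise its exponent is 2, or is at most the previous value of $F_i$, which by (3) is at most $F_i/\Lambda^2$. The choice of $F_i$ gives $F_i\ge5G_{n_i}$, so (iii) holds in both cases.

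Next we claim that every port to which a far path sends has exponent at most $B/2$ at the beginning of the operation. For clocks and gates this follows from (3). For gears and guards, note that an operation ending with $B=B'$ sends only exponents at most $3B'$, and the initial exponents are at most three times the initial $B$. The possible pairs of consecutive operations are

$$(U_i,U_{i+1}),\quad(U_d,V_d),\quad(V_i,U_i),\quad(V_i,V_{i-1}),$$

and in each pair the target sets are disjoint. So the exponent is 2 or at most $3B/\Lambda^2$, which proves the claim.

We now prove (iv) for each kind of gear.

- A supply gear of level $j$ loads ports with exponents $F_{j+1}-cG_{\sigma'}$, where $\sigma'>n_j-7$ by (3), (i) and (ii).
- For a near reducer, the required inequality is $cG_{\sigma-l}<2G_\sigma$. For an amplifier it is (iii).
- The discharging reducer has $v>B/2$, so the claim applies.
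- A reducer in a chain has $v>F^*+B$ by (3). This exceeds the exponent $u$ of the next reducer, the exponent sent at $h=0$, and $B/2$.

Statement (v) is immediate for meters and for $h=0,2$. Let $h=1$. A target reducer receives a setting with $v-u\ge B$, while the old difference $v-u$ is at most $B/2$. The instruction with $h=0$ did not change the direction of $P$. Hence the new ratio $z/y$ lies strictly between those of $Q$ and $P$. For an amplifier the same argument applies to $u-v$ and $y/z$. □

The claim in this proof also shows that the instruction with $h=0$ multiplies $P$ by a factor at most $\theta$.

### C.5. Solution of the subproblems

**Lemma 6.** *Under the hypothesis of Lemma 5, the nominal point of $t$ is the unique solution of the subproblem, and its value is at most $4r\theta$.*

*Proof.* Assign a *price* $\pi_q\ge0$ to the constraint (4) of each port $q$, and a multiplier $\rho_g\ge0$ to each constraint (5). Put

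$$\Pi_\nu=\sum_qc_{\nu q}\pi_q,\qquad W(t')=\theta^{F_1}\Pi_{\text{root of }t'}.$$

Define the price $\pi(p)$ of a generator $p$ to be $\pi_{y_g}p_y+(\pi_{z_g}-\rho_g)p_z$ in a gear, $(\pi_{w_g}+\rho_g)p$ in a guard, and $\pi_wp$ in any other meter. If $\mathrm{sl}_q$ is the slack in (4), every feasible point of the cell satisfies

$$\begin{aligned}\ell_C={}&\sum_{t'}W(t')\alpha_{t'}+\sum_p\big(\varphi(p)-\pi(p)\big)\lambda_p+\sum_q\pi_q\,\mathrm{sl}_q\\&+\sum_g\rho_g(w_g-z_g+o_g)+\sum_g(\Pi_g+\pi_{z_g}-\rho_g)\,o_g.\end{aligned} \tag{7}$$

Call a generator *tight* if $\pi(p)=\varphi(p)$.

*Choice of the multipliers.* All multipliers not mentioned below are zero.

1. A written meter of height $p$ has price $\varphi(p)/p$.
2. A clock or gate of level $j\le i^*$ and height $p$ has price
$$\min\{\varphi(p)/p,\ \ \theta^{\,4G_{n_{j-1}-7}-F_j}\}.$$
For those loaded by the tree of $t$, the minimum is the first term, by (3) and Lemma 5(ii). So this agrees with rule 1.
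3. In a written gear, for $h=0$ choose $\pi_z$ to make $P$ tight. For $h=1$ choose $\pi_y,\pi_z$ to make $P$ and $Q$ tight. For $h=2$ choose $\pi_y$ to make $Q$ tight.
4. Call the gears in Lemma 5(i) *active*. Working from the leaves to the roots, give an active gear with setting $(u,v)$ the multipliers
$$\rho_g=\Pi_g,\qquad\pi_{y_g}=\big(\varphi(P)+\Pi_g\theta^v\big)\theta^{-u}.$$

The prices chosen in rule 3 are positive. For $h=1$, the price that makes $Q$ tight contributes at most $2\theta$ to $\pi(P)$: in a reducer because $P$ was shortened at $h=0$, and in an amplifier because $v\ge2$. For $h=0$ we have $\pi(Q)=0$, and for $h=2$ we have $\pi(P)\le2\theta$. Each price in rules 1–3 is at most $2\theta^{-e}$, where $e$ is the current exponent of the port.

We claim that every port loaded by an active gear with setting $(u,v)$ has price at most $2\theta^{1-v}$. There are at most $2r$ ports, so this gives

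$$\Pi_g\theta^v\le4r\theta<1/2,\qquad\pi_{y_g}\le2\theta^{-u}. \tag{8}$$

In the tree of $t$, the claim follows by induction from the leaves, using Lemma 5(iv). An active supply gear of level $j$ in another tree can load three kinds of ports with positive price. These are the $y$-port of the next active supply gear, a clock or gate, and, only when $j=i-1$, the $y$-port of a target reducer. They are covered respectively by (3) and induction, by the second term in rule 2, and by Lemma 5(iii).

In an active gear $P$ is tight, and by (8) the generator $Q$ and the height of the guard have price less than $3/4$. Hence all the sums in (7) after the first have nonnegative terms. All these terms vanish at the nominal point.

The root of $t$ loads only ports with exponent less than $F_1$, so $W(t)\le4r\theta$. The nominal weights therefore add up to at most $\tfrac43W(t)<\kappa$. With Lemma 5(v), this shows that the nominal point lies in $X\cap C$ and has value $W(t)$.

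*Comparison of the instructions.* We show that $W(t')>W(t)$ for $t'\ne t$. An active supply gear of level $j$ satisfies

$$\theta^{F_j}\pi_{y_g}=s_j+\theta^{F_{j+1}}\Pi_g,\qquad s_j=\varphi(P)\,\theta^{G_{n_j-7}},$$

and $s_j$ is the same in every tree. A clock or gate of level $j\le i^*$ and slot $\sigma'$ contributes $\theta^{F_j}$ times its price. This contribution lies between $\frac38\theta^{4G_{\hat\sigma}}$ and $\theta^{4G_{\hat\sigma}}$, where $\hat\sigma=\max\{\sigma',n_{j-1}-7\}$. Writing $\gamma_j$ for the contribution of gate $j$, we get

$$W(t)=\sum_{j<i^*}s_j+\sum_{j<i}\gamma_j+\big(\text{terms each at most }2\theta^{G_\sigma}\big), \tag{9}$$

with at most $2r$ terms in all. Expand $W(t')$ in the same way and cancel the terms $s_l,\gamma_l$ common to both. Let $j$ be the level of $t'$.

- Suppose $t'$ belongs to $U_j$ with $j<i^*$. It has been executed in the current repetition, so its clock has $\hat\sigma\le n_j-11$. Each remaining term of (9) is at most $2\theta^{G_{n_j-7}}$.
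- Suppose $t'$ belongs to $V_j$ with $j<i$. Then $s_j$ cancels, and the clock of $t'$ has $\hat\sigma\le n_j-4$. By (3), each remaining term of (9) is at most $2\theta^{G_{n_j-3}}$.
- In all other cases the first two sums of (9) cancel, and $W(t')$ retains the contribution of a meter with $\hat\sigma<\sigma$. If $j=i$, this meter is the clock of $t'$. If $j>i$ and $t$ belongs to $U_i$, it is gate $i$. If $j>i$ and $t$ belongs to $V_i$, it is a clock or the gate of level $i+1$, for which $\hat\sigma=n_i-7$.

In each case $W(t')$ retains at least $\frac38\theta^{4G_{\hat\sigma}}$, while $W(t)$ retains at most $4r\theta^{G_{\hat\sigma+1}}$. Since $G_{\hat\sigma+1}\ge4G_{\hat\sigma}+1$ and $4r\theta<3/8$, we have $W(t')>W(t)$. By (7), the nominal point is optimal.

*Uniqueness.* By (7), every optimal point has $\alpha_t=1$, uses only tight generators, and has zero slack at ports with positive price. Blocks without tight generators therefore have zero ports. A written gear has zero outflow, because either $\pi_{z_g}>0$, or $h=2$ and $z_g=0$. So only active gears can have positive outflow.

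An active gear uses only $P$, has $y_g=D(y_g)$ and $w_g=0$, and hence works nominally by (4) and (5). Induction from the roots now determines all outflows and loads. The ports with positive price and the tight generators then determine the remaining blocks. □

At the nominal point, a written block has $\xi_b=0$, so its gap is at least $1-2\theta^2-4r\theta>\eta$. Any other block has $\xi_b=1-\kappa$, so its gap is less than $2\kappa=\eta$. The full rule therefore subdivides exactly the written blocks. By Lemma 5(v), the intended child is generated.

It remains to exclude deletion. Every instruction writes at least one block, so (6) gives $\sum_b(1-\xi_b^2)\ge1$ on $X$. Hence $f\ge1-2r\theta^2\ge7/8$ on $X$, and $\tau-\varepsilon\ge3/8>4r\theta$ at all times. No cell considered in Lemma 6 is deleted, so each must be subdivided before the algorithm stops. Lemma 4 completes the proof. □

## Appendix D. Proof of Theorem 4

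We modify the construction so that the blocks are written one at a time. Give the last gear of each near or far path a *twin*, with its own guard. The twin has the same kind, parent and setting as the original, is a target of the same operations, and loads nothing. Define $\theta$ and $\kappa$ from the enlarged $r$.

List the blocks written by $t$ as $b_1,\dots,b_K$, with the clock of $t$ last. Each has one *critical* port: $w$ for a meter, $y$ for an amplifier, $z$ for a reducer when $h\le1$, and $y$ for a reducer when $h=2$. Let $g_l$ be the gear that sends to the critical port of $b_l$. Let $P_l$ be its generator $P$, and let $\mu_l\le\theta$ be the nominal weight of $P_l$.

For $1\le j\le K$, define a polytope $X_{t,j}$ as in C.2, with $\alpha_t=1$ and the following changes.

- In place of (6), require $\xi_{b_j}=0$ and $\xi_b=1-\kappa$ for $b\ne b_j$.
- Impose (5) only on the gears of $t$.
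- For $l<j$, remove the load of $g_l$ on the critical port of $b_l$.
- Let the twin of a gear $g$ be loaded by its parent with coefficient $|\{l<j:g_l=g\}|/(8r)$.

Let $X$ be the union of these polytopes, of which there are at most $6dr$. Removing load $l$ adds the nominal cost $a_l=\varphi(P_l)\mu_l/(8r)$ in a twin.

Suppose $t$ is the current instruction and $b_1,\dots,b_{j-1}$ have been written. We claim that the unique solution of the subproblem is the nominal point of $X_{t,j}$.

To bound the objective on $X_{t,j'}$, use (7) with only the gears of $t$ active. Keep the prices of rules 1–3, except at the following critical ports.

- For $l<j'$, use price zero.
- For $j'\le l<j$, use the price whose product with the nominal load is $\mu_l/(4r)$.

No generator is then priced above its cost. In a block affected by these changes, $Q$ remains tight if the block is a gear and $h=1$, and all other generators have price at most $3\theta$. The new prices add at most $1/4$ to $\Pi_g\theta^v$ for the last gear $g$ of a path. Thus $\Pi_g\theta^v<1/2$ and $\pi_{y_g}\le2\theta^{-u}$ still hold, which is all that rule 4 requires.

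Let $W_{j'}$ be the resulting lower bound. Expanding rule 4 shows that it equals the nominal cost of the gears of $t$, plus the sum of price times nominal load over the ports outside these gears. For $j'=j$ it is attained at the nominal point, and only there, by the argument of Lemma 6.

Let $e_l$ be the product of price and load at the critical port of $b_l$ in Appendix C. For $l<K$, Lemma 5(iv) gives $e_l\le2\theta\mu_l<a_l$. Consequently

$$W_{j'}-W_j=\begin{cases}\displaystyle\sum_{j\le l<j'}(a_l-e_l)>0,&j'>j,\\[3mm]\displaystyle\sum_{j'\le l<j}\Big(\frac{\mu_l}{4r}-a_l\Big)>0,&j'<j.\end{cases}$$

For a polytope $X_{t',j'}$ with $t'\ne t$, use only the prices of rule 2 from the beginning of the instruction, together with rule 4 for the supply gears of levels below $i^*$. These multipliers remain valid, because those supply gears are unchanged and heights only decrease. The value $W_j$ has the form (9). The comparison in Lemma 6 therefore shows that the objective exceeds $W_j$ on $X_{t',j'}$. This proves the claim.

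At this solution only $b_j$ is eligible, and its component is the same as in Appendix C. After $K$ steps we reach the intended child of C.4. The estimates $f\ge7/8$ and $W_j\le4r\theta$ still exclude deletion. The branch therefore executes the whole program, and Lemma 4 applies. □
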